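# Completion Time without Coordination: The Minimum Mean Delay of Slot-Sized Poisson Packets on a Modulo-Additive Multi-Access Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Users reach a multi-access channel as a slotted Poisson stream of rate $\lambda$, each with one packet of a common size. A user receives no feedback except the acknowledgement of its own packet. We ask for the smallest mean completion time over all codes, in the limit of long slots and vanishing error probability. For a modulo-additive channel whose capacity is one packet per slot, the answer is exactly $\frac12\big(1+(1-\lambda)^{-2}\big)$ slots for every $\lambda<1$, whereas a central scheduler needs $\frac12\big(1+(1-\lambda)^{-1}\big)$. An exact formula holds whenever the capacity is an integer number of packets per slot, and it is also the high-SNR limit for the equal-power Gaussian channel. For users of finitely many types that start together on a modulo-additive channel, the same method gives the exact worst-case factor by which lack of coordination increases the weighted sum completion time.

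## I. Introduction

The multi-access channel (MAC) poses two problems at once: signals interfere, and messages arrive at random. Capacity regions answer the first and ignore the second. Gallager [3] and Ephremides and Hajek [4] called for a theory that treats both and says how much delay is unavoidable. Liu and Erkip [1], [2] gave delay an information theoretic meaning through the completion time of a finite bit pool, and found its limits for two users. Their optimal codes are coordinated, since each user knows the other's load and adapts its code to the moment the other finishes. In a bursty network, a user does not even know who else is present.

This paper studies completion time when that knowledge is missing. Time is divided into long slots, and a Poisson number of new users with mean $\lambda$ arrives in each. Every user has one packet, of a common size. It may use any code, with a global clock and with private and shared randomness. It leaves when the receiver decodes and acknowledges its packet, and it hears nothing else. The receiver may decode jointly and in any order.

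Our main result is the minimum mean completion time on a modulo-additive MAC whose capacity is an integer number $c>\lambda$ of packets per slot:
$$d^*=\sum_{u\ge0}\Pr\{\mathrm{Poisson}(\lambda u)\ge cu\}.$$
For $c=1$ this equals $\frac12(1+(1-\lambda)^{-2})$. At load $0.9$, a scheduler delivers a packet in $5.5$ slots on average, and the best uncoordinated code needs $50.5$. The same formula is the high-SNR limit for the equal-power Gaussian MAC.

The closest earlier results concern rates, particular schemes, or coordinated users. Telatar and Gallager [5] analyzed Poisson arrivals with interference treated as noise, and Raj, Telatar and Tse [6] related multi-access to centralized scheduling. Yavas, Kostina and Effros [7] showed, for a class of symmetric channels, that an unknown number of users need not cost rate. Collisions are used as linear equations in [8] and, with feedback heard by all users, in [9]. The delay of coded slotted ALOHA under Poisson arrivals is evaluated in [10].

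Our achievability scheme decodes whenever a virtual queue empties, an idea known from streaming codes [11], [12]. The contribution is the matching converse over all codes. Its first step is an identity in the spirit of the area theorem [13], and its second is a queueing inequality. The two delays in the abstract coincide with Knuth's unsuccessful and successful search costs for linear probing [14]. A related order-of-magnitude lower bound on the locality of hash tables is due to Zamir (see [15]).

Section II sets up the model and Section III proves the main result. Section IV treats users that start together with unequal loads, as in [1].

*Notation:* Logarithms are to base 2 unless written $\ln$. We write $\gamma(x)=\frac12\log(1+x)$ and $[x]^+=\max\{x,0\}$, and $\mathbf e_s$ is the $s$th unit vector. Both $\partial_\lambda$ and a dot denote differentiation in $\lambda$.

## II. Problem Formulation

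### A. Uncoordinated Codes

The channel is
$$Y=\sum_iX_i+Z,\tag{1}$$
where the noise is i.i.d. and a silent user sends $0$. We consider two cases.

- In the *modulo-additive MAC* (MMAC), all symbols lie in a finite abelian group $\mathcal X$, and $C=\log|\mathcal X|-H(Z)>0$.
- In the *Gaussian MAC* (GMAC), symbols are real, $Z\sim\mathcal N(0,1)$, every user has power $P$, and $C=\gamma(P)$.

A slot consists of $n$ channel uses. At the start of slot $t\in\{1,\dots,T\}$, $A_t$ users arrive, where the $A_t$ are i.i.d. Poisson with mean $\lambda$. Nobody arrives after the horizon $T$, but transmission may continue. The messages $W_i$ are independent and uniform on $\{1,\dots,M\}$.

**Definition 1.** An $(M,n)$ *code* consists of the following.

1. A shared random variable $\Theta_0$ and a distribution for i.i.d. seeds $\Theta_i$, one per user. These, the arrivals, the messages and the noise are mutually independent.
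2. Encoding functions $x_{s,t}$. A user $i$ that arrives in slot $s$ sends the $n$ symbols $x_{s,t}(W_i,\Theta_i,\Theta_0)$ in each slot $t\ge s$ until it is acknowledged, and is silent afterwards. On the GMAC, every symbol of every $x_{s,t}(W_i,\Theta_i,\Theta_0)$ has second moment at most $P$.
3. A receiver that knows $\Theta_0$, the outputs so far, and the arrival slots and seeds of the users that have arrived. After each slot it selects any set of unacknowledged users, declares estimates of their messages, and acknowledges them.

The error probability $P_e$ is the probability that some estimate is wrong.

### B. The Notion of Mean Completion Time

A user that arrives in slot $s$ and is acknowledged after slot $t$ has completion time $d_i=t-s+1$. Fix $c>\lambda>0$, the capacity in packets per slot.

**Definition 2.** A number $d$ is *achievable* for horizon $T$ if there is a sequence of codes with $n\to\infty$ and
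$$\frac{nC}{\log M}\to c,\qquad P_e\to0,\qquad \limsup\frac{E\sum_id_i}{\lambda T}\le d.\tag{2}$$
Let $d_T^*$ be the infimum of the achievable $d$. The *minimum mean completion time* is $d^*=\lim_{T\to\infty}d_T^*$.

**Lemma 1.** The limit exists and equals $\sup_Td_T^*$.

*Proof.* Take a code for horizon $T+T'$. It yields a code for horizon $T$, in which the receiver invents the later users and adds their signals to its output. It also yields a code for horizon $T'$, in which the receiver invents the first $T$ slots and their users. The invented variables are placed in $\Theta_0$.

In both cases the real users keep their completion time distributions, and $P_e$ does not increase. Passing to a subsequence on which both expected totals converge gives $(T+T')d^*_{T+T'}\ge Td_T^*+T'd^*_{T'}$. Fekete's lemma finishes the proof. ∎

## III. Minimum Mean Completion Time for Poisson Arrivals

Subsection III.A gives a code driven by a virtual queue. Subsection III.B bounds the completion time of any code by a derivative of its equivocation. Subsection III.C shows that the virtual queue minimizes this derivative in the long run.

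### A. A Virtual Queue

Define
$$V_0=0,\qquad V_t=[V_{t-1}+A_t-c]^+.$$
Let $L_t$ be the number of slots since $V$ was last zero, and let $N_t$ be the number of arrivals in those slots. Thus $N_t=V_t+cL_t$, and $L_t=N_t=0$ when $V_t=0$.

For an unending Poisson sequence put $K_u=A_1+\dots+A_u$ and $S_u=K_u-cu$. By time reversal, $(V_t,L_t)$ is distributed as the maximum of $S_0,\dots,S_t$ together with the first index attaining it. The identities of Kac and Spitzer [16] and of Sparre Andersen [17, Sec. XII.8] therefore give
$$EV_t=\sum_{u=1}^t\frac{E[S_u]^+}{u},\qquad EL_t=\sum_{u=1}^t\Pr(S_u>0).\tag{3}$$
For a Poisson variable $K$ with mean $\mu$ we will use
$$E[Kf(K)]=\mu Ef(K+1),\qquad \frac{d}{d\mu}Ef(K)=E[f(K+1)-f(K)].\tag{4}$$
Define
$$d_-=\sum_{u\ge0}E\min\{1,[S_u+1]^+\},\qquad d_+=\sum_{u\ge0}\Pr(S_u>-1).$$

**Proposition 1.** On the MMAC, and on the GMAC with any $P>0$, we have $d_T^*\le d_+$ for all $T$.

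*Proof.* Let each seed be a codebook of infinite length whose entries are i.i.d., uniform on $\mathcal X$ or $\mathcal N(0,P)$. Take $M=\lfloor2^{(1-\delta)nC/c}\rfloor$. After every slot $t$ with $V_t=0$, the receiver jointly decodes all unacknowledged users.

Regard the slots since the previous decoding as $n$ uses of a product MAC. Let $\mathcal B$ be a nonempty set of the users being decoded, and let $s$ be its earliest arrival slot. Since $V_t=0$,
$$|\mathcal B|\le A_s+\dots+A_t\le c(t-s+1).$$
Some user of $\mathcal B$ transmits in all of the slots $s,\dots,t$, so the product MAC has $I(X_{\mathcal B};Y|X_{\mathcal B^c})\ge(t-s+1)C$. All constraints of the MAC coding theorem [18, Sec. 15.3] thus hold strictly. The error probability vanishes for each arrival pattern, and so $P_e\to0$ by dominated convergence. Now let $\delta\to0$ slowly.

Continuing the arrivals beyond $T$ can only delay decoding, so assume that they continue. Put
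$$g(s,j)=E\big[A_s\mathbf 1\{V_s>0,\dots,V_{s+j}>0\}\big].$$
The users of slot $s$ have expected total completion time $\lambda+\sum_{j\ge0}g(s,j)$. Because $V_{s-1}$ increases stochastically with $s$, $g(s,j)$ is nondecreasing in $s$. Also $EN_t=\sum_{j<t}g(t-j,j)$. Monotone convergence gives $\sum_jg(s,j)\le\lim_tEN_t$. Finally, by (3) and (4),
$$EN_t=\sum_{u=1}^t\frac{E[K_u\mathbf 1\{K_u>cu\}]}{u}=\lambda\sum_{u=1}^t\Pr(S_u>-1).\qquad∎$$

**Remark 1.** The receiver's side information only strengthens the converse, as this scheme can do without it. Let each new user draw one of $\lfloor n^{1/3}\rfloor$ labels, which points to a codebook in $\Theta_0$. It announces the label by repeating a fixed symbol, distinguishable from $0$, in $\lfloor n^{1/3}\rfloor$ header positions reserved for that label. Labels coincide or are misdetected with probability $O(n^{-1/3})$. If users give up after $n^{1/4}$ slots, and this counts as an error, the changes in rate, error probability and mean delay all vanish.

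**Remark 2.** The scheme is not optimal for every arrival pattern. Let $c=1$, and suppose that exactly two users arrive, in the same slot. Their completion times add up to $4$. If each independently skips its first slot with probability $1/4$, the expected sum is $\frac9{16}\cdot4+\frac6{16}\cdot3+\frac1{16}\cdot6=3.75$. A converse must therefore use the Poisson law.

### B. Completion Time and Equivocation

Write $\mathbf a=(a_1,\dots,a_T)$ for an arrival pattern, with $a_t=0$ for $t>T$. In $\partial_\lambda EQ_t$ below, the function $Q_t$ is held fixed and only the law of the arrivals varies. The code may be tailored to the true $\lambda$.

**Proposition 2.** Consider a sequence of codes satisfying (2) with $M\to\infty$, either on a fixed MMAC or on GMACs with $P\to\infty$. There are functions $Q_t(\mathbf a)$, $t\ge0$, with $Q_t$ depending only on $a_1,\dots,a_t$, such that

- (i) $Q_t$ is nondecreasing in each coordinate, and $0\le Q_t\le a_1+\dots+a_t$;
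- (ii) $Q_t\ge Q_{t-1}+a_t-c$ for $t\ge1$;

and
$$\lambda T(d-1)\ \ge\ \lambda\sum_{t=1}^T\partial_\lambda EQ_t+\sum_{t>T}EQ_t.\tag{5}$$

*Proof.* Fix one code and condition on the pattern $\mathbf a$. Let $\tilde Y^t$ be the output of the first $t$ slots if users ignored their acknowledgements and kept transmitting. Let $\mathbf W_t$ be the messages that have arrived by slot $t$, and let $\Omega_t$ consist of $\Theta_0$ and the seeds of their users. Define
$$\hat Q_t(\mathbf a)=\frac{H(\mathbf W_t|\tilde Y^t,\Omega_t)}{\log M},\qquad q_{i,t}=\frac{H(W_i|\tilde Y^t,\Omega_t)}{\log M}.$$

Suppose user $i$ arrives in slot $s\le t$. Given $W_i$ and $\Omega_t$, its signal can be subtracted from $\tilde Y^t$. What remains is distributed as the system with pattern $\mathbf a-\mathbf e_s$, because no other encoder depends on the presence of user $i$. The chain rule gives
$$\hat Q_t(\mathbf a)-\hat Q_t(\mathbf a-\mathbf e_s)=q_{i,t}\ge0.\tag{6}$$
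Subadditivity of entropy gives $\hat Q_t(\mathbf a)\le\sum_iq_{i,t}$.

From $(\tilde Y^t,\Omega_t)$ one can emulate the receiver: after each acknowledgement, subtract the rest of the codeword of the estimated message. Whenever the actual system makes no error, induction on the slot shows that the emulation reproduces its outputs and decisions. Let $u_{i,t}$ be the probability, given $\mathbf a$, that user $i$ is still unacknowledged after slot $t$. The pattern $\mathbf a$ has a fixed positive probability, so its conditional error probability tends to zero. By Fano's inequality,
$$q_{i,t}\le u_{i,t}+o(1).\tag{7}$$

Next,
$$(\hat Q_{t-1}+a_t-\hat Q_t)\log M=I(\mathbf W_t;\tilde Y_t|\tilde Y^{t-1},\Omega_t),\tag{8}$$
where $\tilde Y_t$ is the output in slot $t$. On the MMAC this is at most $nC$. On the GMAC it is at most $n\gamma(kP)$ with $k=a_1+\dots+a_t$. Indeed, the inputs are independent given $\Omega_t$, so their conditional variances add, and the Gaussian entropy bound and Jensen's inequality apply. For fixed $k\ge1$, $\gamma(kP)/\gamma(P)\to1$ as $P\to\infty$.

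There are countably many pairs $(t,\mathbf a)$, so along a subsequence of codes $\hat Q_t(\mathbf a)\to Q_t(\mathbf a)$ for all of them. Properties (i) and (ii) follow from the definition, (6) and (8). Put
$$\Delta_t(\mathbf a)=\sum_{s\le t}a_s\,[Q_t(\mathbf a)-Q_t(\mathbf a-\mathbf e_s)].$$
By subadditivity, (6) and (7), $Q_t\le\Delta_t\le\liminf\sum_iu_{i,t}$. The sum $\sum_i(d_i-1)$ equals the number of unacknowledged users after slot $t$, summed over $t$. Fatou's lemma therefore gives $\sum_tE\Delta_t\le\lambda T(d-1)$.

For $t\le T$, (4) gives $E\Delta_t=\lambda\,\partial_\lambda EQ_t$. For $t>T$ use $\Delta_t\ge Q_t$. ∎

### C. Minimum Mean Completion Time

Properties (i) and (ii) imply $Q_t\ge V_t$. To use (5) we need the corresponding inequality between derivatives, which does not follow from the pointwise one. It rests on the next lemma.

**Lemma 2.** If $f$ is nondecreasing in each coordinate, then $E[f(A_1,\dots,A_s)\mid V_s=0]$ is nondecreasing in $\lambda$.

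*Proof.* See Appendix A. ∎

**Proposition 3.** There is a finite $B$, depending only on $\lambda$ and $c$, with the following property. For every $T$ and all functions $Q_t(a_1,\dots,a_t)$ satisfying (i) and (ii),
$$\lambda\sum_{t=1}^T\partial_\lambda EQ_t+\sum_{t>T}EQ_t\ \ge\ \lambda\sum_{t=1}^T\partial_\lambda EV_t-B.$$

*Proof.* See Appendix B. ∎

**Theorem 1.** Fix $0<\lambda<c$.

1. On every MMAC, $d_-\le d^*\le d_+$.
2. On the GMAC, $d^*\le d_+$ for every $P$, and $\liminf_{P\to\infty}d^*\ge d_-$.

If $c$ is an integer, then
$$d_-=d_+=\sum_{u\ge0}\Pr\{\mathrm{Poisson}(\lambda u)\ge cu\}.\tag{9}$$
In that case (9) is the minimum mean completion time of every MMAC, and its limit as $P\to\infty$ for the GMAC.

*Proof.* The upper bounds are Proposition 1. By (3) and (4),
$$\partial_\lambda EV_t=\sum_{u=1}^tE\big([S_u+1]^+-[S_u]^+\big)=\sum_{u=1}^tE\min\{1,[S_u+1]^+\},$$
which tends to $d_--1$. On the MMAC, Propositions 2 and 3 give
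$$d_T^*\ge1+\frac1T\sum_{t=1}^T\partial_\lambda EV_t-\frac{B}{\lambda T}.\tag{10}$$
The right side tends to $d_-$ as $T\to\infty$.

On the GMAC, fix $T$ and choose $P_j\to\infty$ along which $d_T^*$ tends to its lower limit. For each $j$ choose a code with $M\ge j$, $P_e\le1/j$, $|nC/\log M-c|\le1/j$, and mean completion time at most $d_T^*+1/j$. Propositions 2 and 3 show that $\liminf_{P\to\infty}d_T^*$ is at least the right side of (10). By Lemma 1, $d^*\ge d_T^*$ for each $P$. Let $T\to\infty$.

If $c$ is an integer then so is $S_u$, and the $u$th terms of $d_-$ and $d_+$ both equal $\Pr(S_u\ge0)$. ∎

**Corollary 1.** On an MMAC with $c=1$ and $0<\lambda<1$,
$$d^*=\frac12\left(1+\frac1{(1-\lambda)^2}\right).$$
On an MMAC with any fixed real $c>0$, $(c-\lambda)^2d^*\to c/2$ as $\lambda\uparrow c$.

*Proof.* For $c=1$, squaring the recursion in the steady state gives $\lim_tEV_t=\lambda^2/(2(1-\lambda))$. The derivatives $\partial_\lambda EV_t$ converge locally uniformly, so $d^*-1$ is the derivative of this expression.

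For general $c$, $d^*$ lies between $\sum_u\Pr(S_u\ge0)$ and $\sum_u\Pr(S_u>-1)$. Put $\epsilon=c-\lambda$ and $u=\lfloor x/\epsilon^2\rfloor$. By the central limit theorem, both probabilities tend to $\Pr\{\mathcal N(0,1)>\sqrt{x/c}\}$. By the Chernoff bound, both are at most $(c/\lambda)e^{-u\epsilon^2/(2c)}$. Dominated convergence gives
$$\epsilon^2d^*\to\int_0^\infty\Pr\{\mathcal N(0,1)>\sqrt{x/c}\}\,dx=c/2.\qquad∎$$

For comparison, when $c=1$ a scheduler that serves one waiting user per slot leaves $V_t$ users after slot $t$. Its mean completion time is $1+\lim_tEV_t/\lambda=\frac12(1+(1-\lambda)^{-1})$.

## IV. Discussions

Identity (6) also measures the value of coordination in the setting of [1], where all users start together and have unequal loads. Fix a finite set of types $(\tau,w)$ with $\tau,w>0$. A user of type $(\tau_i,w_i)$ has $m\tau_iC$ bits and weight $w_i$. If it is acknowledged after $n_i$ channel uses, its completion time is $d_i=n_i/m$.

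Codes are as in Definition 1, except that an encoder knows its own type and acknowledgements may follow any channel use. The receiver knows the population $\mathcal S$ of users present, with their types, and the encoders do not. A *scheme* is a sequence of codes with $m\to\infty$ and $P_e\to0$ for every finite $\mathcal S$. Its cost is $J(\mathcal S)=\limsup\sum_iw_iEd_i$.

Let $J^*(\mathcal S)$ be the minimum of $\sum_iw_id_i$ over the completion time region of [1], in which codes are designed for $\mathcal S$ and have fixed lengths. The *price of no coordination* is the infimum over schemes of $\sup_{\mathcal S}J(\mathcal S)/J^*(\mathcal S)$. Competitive ratios of rateless codes were studied for channel uncertainty in [19].

For types $x,y$ put $r_x=w_x/\tau_x$ and
$$k(x,y)=\frac{\min\{r_x,r_y\}}{r_x+r_y},\qquad \frac1\rho=\min_\mu\sum_{x,y}\mu_x\mu_yk(x,y),\tag{11}$$
where $\mu$ ranges over probability distributions on the types. Related quadratic forms appear in the scheduling games of [20].

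**Theorem 2.** For every finite set of types, the price of no coordination equals $\rho$ on every MMAC. It is at least $\rho$ on the equal-power GMAC for every $P>0$.

Let $\kappa=\max_xr_x/\min_xr_x$. Then $\rho=2$ if $\kappa=1$, and $\rho\le\frac12\log\kappa+3$ in general. For every $\kappa$ there are type sets with unit weights and $\rho\ge\frac12\log\kappa$.

*Proof.* See Appendix C. ∎

On an MMAC, then, lack of coordination costs exactly a factor of two for the delay averaged over bits, where $w=\tau$. For the delay averaged over files whose sizes span a ratio $\kappa$, the worst-case factor is $\frac12\log\kappa+O(1)$.

Three questions about Poisson arrivals remain open. Theorem 1 does not determine $d^*$ for the GMAC at finite SNR, where the sum capacity grows with the number of waiting users. For non-integer $c$ its bounds agree only to leading order in heavy traffic. It also does not cover unequal packet sizes, since Lemma 2 uses their equality.

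## Appendix A: Proof of Lemma 2

We use the two-variable case of Efron's theorem [21]. If $X$ and $X'$ are independent nonnegative integer variables with log-concave mass functions, and $F$ is nondecreasing in both arguments, then $E[F(X,X')\mid X+X'=k]$ is nondecreasing in $k$. Indeed, log-concavity makes each of the two conditional marginals increase with $k$ in likelihood ratio order, and the quantile coupling then increases both coordinates at once.

After reversing the order of $A_1,\dots,A_s$, the event $\{V_s=0\}$ becomes
$$\mathcal E_s=\{K_u\le cu\text{ for all }u\le s\}.$$
We prove two claims by induction on $s$.

- (a) Given $\mathcal E_s$, the variable $K_s$ has a log-concave mass function on $\{0,\dots,\lfloor cs\rfloor\}$.
- (b) For every nondecreasing $f$, $E[f(A_1,\dots,A_s)\mid\mathcal E_s,K_s=k]$ is nondecreasing in $k$ on that set.

Both are trivial for $s=0$. Given $\mathcal E_{s-1}$, the variables $K_{s-1}$ and $A_s$ are independent and log-concave. Convolution and truncation preserve log-concavity, which gives (a). By the induction hypothesis,
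$$F(j,a)=E[f(A_1,\dots,A_{s-1},a)\mid\mathcal E_{s-1},K_{s-1}=j]$$
is nondecreasing in both arguments. For $k\le cs$, the events $\mathcal E_s\cap\{K_s=k\}$ and $\mathcal E_{s-1}\cap\{K_s=k\}$ coincide. Efron's theorem gives (b).

The expectation in (b) does not depend on $\lambda$, since the counts are multinomial given their sum. The probability $\Pr(K_s=k\mid\mathcal E_s)$ is proportional to $\lambda^k$ times a factor free of $\lambda$. This law increases stochastically with $\lambda$, and the lemma follows. ∎

## Appendix B: Proof of Proposition 3

Put $R_t=Q_t-V_t$. By (i), (ii) and induction,
$$R_0=0,\qquad R_t\ge0,\qquad R_t\ge R_{t-1}\ \text{ whenever }V_t>0.\tag{12}$$
Let $p_s=\Pr(V_s=0)=\Pr(\mathcal E_s)$. These decrease to a limit $p$, which is positive because $S_u$ has negative drift. Put
$$\xi_t=N_t/\lambda-L_t.$$
Then $\xi_t=0$ when $V_t=0$. Since $N_t=V_t+cL_t$ and $c>\lambda$, we always have $\xi_t\ge V_t/\lambda$.

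We first record a bound that justifies differentiating series term by term. Locally uniformly in $\lambda<c$, there are $\theta>0$ and $\eta<1$ with
$$\Pr(S_u>x)\le e^{-\theta x}\eta^u\quad\text{for all real }x.\tag{13}$$
For an event $\mathcal F$ determined by $A_1,\dots,A_u$,
$$\partial_\lambda\Pr(\mathcal F)=E[(K_u/\lambda-u)\mathbf 1_{\mathcal F}],\qquad |\partial_\lambda\Pr(\mathcal F)|\le\sqrt{u\Pr(\mathcal F)/\lambda}.\tag{14}$$
In particular $p=1-\sum_{u\ge1}\Pr(\mathcal E_{u-1},S_u>0)$ is differentiable.

*Step 1: Conditioning on the current busy period.* We show that for $t\le T$,
$$\partial_\lambda ER_t\ge E[R_t(\xi_t+\dot p/p)].\tag{15}$$

The ratio $p/p_s$ equals $E[\psi_\lambda(K_s)\mid\mathcal E_s]$, where $\psi_\lambda(k)=\Pr(k-cs+S_u\le0\text{ for all }u)$. The function $\psi_\lambda(k)$ is nonincreasing in both $k$ and $\lambda$. By Lemma 2, $p/p_s$ is nonincreasing in $\lambda$. Hence
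$$\dot p_s/p_s\ge\dot p/p.\tag{16}$$

Fix $0\le s\le t$ and a vector $\mathbf b$ of $t-s$ counts satisfying $b_1+\dots+b_j>cj$ for $1\le j\le t-s$. Let $\pi(\mathbf b)$ be its Poisson probability. The events
$$\{V_s=0,\ (A_{s+1},\dots,A_t)=\mathbf b\}$$
partition the sample space and have probabilities $p_s\pi(\mathbf b)$. On such an event, $V_t=\sum_jb_j-c(t-s)$ and $\xi_t=\partial_\lambda\ln\pi(\mathbf b)$. The conditional mean of $R_t$ on it is
$$\bar R_{s,\mathbf b}(\lambda)=E[Q_t(A_1,\dots,A_s,\mathbf b)\mid V_s=0]-\sum_jb_j+c(t-s).$$
It is nonnegative by (12), and nondecreasing in $\lambda$ by (i) and Lemma 2. Therefore, for $\lambda'\ge\lambda$,
$$E_{\lambda'}R_t\ge\sum_{s,\mathbf b}p_s(\lambda')\,\pi_{\lambda'}(\mathbf b)\,\bar R_{s,\mathbf b}(\lambda),$$
with equality at $\lambda'=\lambda$. Both sides are Poisson expectations of functions of at most linear growth, and so are differentiable in $\lambda'$. Taking right derivatives at $\lambda$ and using (16) gives (15).

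*Step 2: A nonnegative potential.* In this step the arrivals continue forever. We construct functions $G_t$ of $A_1,\dots,A_t$ such that
$$G_t\ge0,\qquad G_t=0\text{ when }V_t=0,\qquad\sup_tEG_t^2<\infty,\tag{17}$$
$$G_t-E[G_{t+1}\mid A_1,\dots,A_t]=\xi_t+\dot p/p.\tag{18}$$

For $v\ge0$, let $V_u^v=\max\{V_u,v+S_u\}$ be the queue started from $v$. Define
$$h(v)=\sum_{u\ge0}\big[\Pr(V_u=0)-\Pr(V_u^v=0)\big]=\sum_{u\ge0}\Pr(\mathcal E_u,\ S_u>-v).\tag{19}$$
The second form follows by time reversal. Note that $h(0)=\dot h(0)=0$. By (13) and (14), both $h(v)$ and $\dot h(v)$ are $O((1+v)^2)$, locally uniformly in $\lambda$.

Let $A$ be Poisson with mean $\lambda$, and let $v'=[v+A-c]^+$. The first form of (19) telescopes:
$$h(v)-Eh(v')=\sum_{u\ge0}\big[\Pr(V^v_{u+1}=0)-\Pr(V_u^v=0)\big]=p-\mathbf 1\{v=0\}.\tag{20}$$
Differentiating in $\lambda$ gives
$$\dot h(v)-E\big[\dot h(v')+(A/\lambda-1)h(v')\big]=\dot p.\tag{21}$$
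Now set
$$G_t=\frac{\dot h(V_t)+\xi_th(V_t)}{p}.$$
If $V_{t+1}>0$, then $\xi_{t+1}=\xi_t+A_{t+1}/\lambda-1$. If $V_{t+1}=0$, then $h(V_{t+1})=0$. In either case
$$pG_{t+1}=\dot h(V_{t+1})+(\xi_t+A_{t+1}/\lambda-1)\,h(V_{t+1}).$$
Take $v=V_t$ and add $\xi_t$ times (20) to (21). Since $\xi_t\mathbf 1\{V_t=0\}=0$, this gives (18).

On the event $\{S_u>-v\}$ we have $K_u/\lambda-u\ge-v/\lambda$, because $c>\lambda$. By (14) and the second form of (19), $\dot h(v)\ge-vh(v)/\lambda$. Together with $\xi_t\ge V_t/\lambda$, this gives $G_t\ge0$. Clearly $G_t=0$ when $V_t=0$.

Finally, $\Pr(L_t=u,V_t>x)\le\Pr(S_u>x)$ for $x\ge0$. By (13), $L_t$ and $V_t$ have exponential tails uniformly in $t$. This bounds $EG_t^2$ and proves (17).

*Step 3: Summation by parts.* Define $G_{T+1}$ using one extra independent Poisson variable. By (15) and (18),
$$\sum_{t=1}^T\partial_\lambda ER_t\ge\sum_{t=1}^TE[R_t(G_t-G_{t+1})]=\sum_{t=1}^TE[(R_t-R_{t-1})G_t]-E[R_TG_{T+1}].$$
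Each product $(R_t-R_{t-1})G_t$ is nonnegative by (12) and (17). Since $R_T\le Q_T$,
$$\lambda\sum_{t=1}^T\partial_\lambda ER_t\ge-\lambda E[Q_TG_{T+1}].\tag{22}$$

Put $D=[Q_T-c]^+$. As there are no arrivals after $T$, (ii) gives
$$\sum_{t>T}Q_t\ge\sum_{j\ge1}[Q_T-jc]^+\ge\frac{D^2}{2c}.$$
Also
$$\lambda Q_TG_{T+1}\le\lambda cG_{T+1}+\frac{D^2}{2c}+\frac{c\lambda^2G_{T+1}^2}{2}.$$
These two bounds and (22) prove the proposition with $B=\sup_tE[\lambda cG_t+c\lambda^2G_t^2/2]$. ∎

## Appendix C: Proof of Theorem 2

On the MMAC, the users finished by normalized time $t$ have total load at most $t$, and time division attains every order of service. Smith's rule [22] says that serving in decreasing order of $r_i$ is optimal. Hence $J^*=J_0$ on the MMAC, where
$$J_0(\mathcal S)=\sum_{i\in\mathcal S}r_i\tau_i^2+\sum_{\{i,j\}\subseteq\mathcal S}\tau_i\tau_j\min\{r_i,r_j\}$$
and the second sum is over pairs of distinct users. Let $\mu$ attain the minimum in (11).

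*1. Converse.* Suppose a scheme has $J\le\rho'J^*$ for all populations. Take a population $\mathcal U$ of $N$ users with total load $\Lambda$, in which the share of the load belonging to type $x$ tends to $\mu_x$ as $N\to\infty$. Put $g_N=1$ on the MMAC and $g_N=\gamma(NP)/\gamma(P)$ on the GMAC.

For $\mathcal S\subseteq\mathcal U$, let $\tilde Y$ be the output when exactly the users of $\mathcal S$ transmit and never stop, and let $\Omega$ consist of $\Theta_0$ and their seeds. Along a subsequence on which all the limits exist, define
$$\Phi(\mathcal S)=\lim_m\int_0^\Lambda\frac{H(\mathbf W_{\mathcal S}\mid\tilde Y_1,\dots,\tilde Y_{\lfloor mt\rfloor},\Omega)}{mC}\,dt.$$
Then $\Phi(\emptyset)=0$. As in (8), each channel use reveals at most $g_NC$ bits, so $\Phi(\mathcal U)\ge\Lambda^2/(2g_N)$. The arguments for (6) and (7) show that removing user $i$ lowers the integrand by at most $\tau_i\Pr(d_i>t)+o(1)$, uniformly in $t$. Consequently
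$$\sum_{i\in\mathcal S}r_i\,[\Phi(\mathcal S)-\Phi(\mathcal S\setminus i)]\le J(\mathcal S).\tag{23}$$

Remove each user $i$ of $\mathcal U$ at an independent exponential time of rate $r_i$, and let $\mathcal S_z$ be the set remaining at time $z$. The expected left side of (23) at $\mathcal S_z$ is $-\frac d{dz}E\Phi(\mathcal S_z)$. Integrating gives
$$\frac{\Lambda^2}{2g_N}\le\rho'\int_0^\infty EJ^*(\mathcal S_z)\,dz.\tag{24}$$
A pair $\{i,j\}$ survives for an expected time $1/(r_i+r_j)$, so
$$\int_0^\infty EJ_0(\mathcal S_z)\,dz=\sum_i\tau_i^2+\sum_{\{i,j\}}\tau_i\tau_jk(i,j)=\frac{\Lambda^2}{2\rho}(1+o(1)).$$
On the MMAC this gives $\rho'\ge\rho$.

On the GMAC let $b=\lceil N/\log N\rceil$. A coordinated code can serve the types in Smith's order, in batches of at most $b$ users of one type, giving each batch time $b\tau/g_b$. This suffices because $j/\gamma(jP)$ increases with $j$. Thus
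$$J^*(\mathcal S)\le\frac{J_0(\mathcal S)+O(b|\mathcal S|)}{g_b}.$$
Since $\int_0^\infty E|\mathcal S_z|\,dz=O(N)$, $bN=o(\Lambda^2)$ and $g_b/g_N\to1$, (24) again gives $\rho'\ge\rho$.

*2. Achievability on the MMAC.* Let $\varphi(\ell)=1/(1+e^\ell)$, which is convex for $\ell\ge0$. Then
$$k(x,y)=\varphi(|\ln r_x-\ln r_y|)=\int_0^\infty\varphi''(\ell)\int_{\mathbb R}\mathbf 1\{\ln r_x,\ln r_y\in[z,z+\ell]\}\,dz\,d\ell.\tag{25}$$
Order the types by $r$. By (25), $k(x,y)=\sum_{I\ni x,y}\alpha_I$ for some numbers $\alpha_I\ge0$, indexed by the intervals $I$ of this order.

For intervals with $\mu(I)>0$ put $\nu_I=\rho\,\alpha_I\,\mu(I)$. The first-order conditions for (11) give
$$\sum_{I\ni x}\nu_I=\rho\sum_yk(x,y)\mu_y\ge1,\qquad\text{with equality if }\mu_x>0.$$
The nonnegative vectors satisfying these covering constraints and equalities form a bounded polytope. Its constraint matrix has consecutive ones in each column, so it is totally unimodular and the vertices are integral [23, Ch. 19].

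Writing $\nu$ as a mixture of vertices gives a random family $\mathcal I$ of intervals with $\Pr(I\in\mathcal I)=\nu_I$. The family covers every type, and it covers each type in the support of $\mu$ exactly once. In particular $\sum_{I\in\mathcal I}\mu(I)=1$.

Let $\Theta_0$ select $\mathcal I$, and give each $I\in\mathcal I$ an evenly interleaved fraction $\mu(I)$ of the channel uses. Each user sends an i.i.d. uniform codeword on the channel uses of the first interval of $\mathcal I$ containing its type. By the MAC coding theorem, the users assigned to $I$ can be decoded jointly at a time equal to their total load divided by $\mu(I)$, plus $o(1)$. In the limit,
$$Ed_i\le\sum_{I\ni i}\frac{\nu_I}{\mu(I)}\sum_{j\in I}\tau_j\le\rho\sum_jk(i,j)\tau_j.$$
Multiplying by $w_i=r_i\tau_i$ and summing gives $J(\mathcal S)\le\rho J_0(\mathcal S)$.

*3. The size of $\rho$.* If $\kappa=1$, then $k\equiv\frac12$ and $\rho=2$. In general put $\beta=\ln\kappa$. Integration by parts gives $\int_0^\infty\ell^2\varphi''\,d\ell=2\ln2$ and $\int_0^\infty\ell^3\varphi''\,d\ell=\pi^2/2$. Insert (25) into (11) and apply the Cauchy–Schwarz inequality, first in $z$ and then in $\ell$:
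$$\frac1\rho\ge\int_0^\infty\frac{\ell^2\varphi''(\ell)}{\beta+\ell}\,d\ell\ge\frac{(2\ln2)^2}{2\beta\ln2+\pi^2/2}.$$
Hence $\rho\le\frac12\log\kappa+3$.

For $\kappa>1$, if $\ln r$ is uniform on an interval of length $\beta$, the quadratic form is strictly less than $\frac2\beta\int_0^\infty\varphi\,d\ell=2\ln2/\beta$. The same holds for the uniform distribution on a fine enough grid in that interval. Taking $w=1$ and $\tau=1/r$ on this grid gives $\rho\ge\frac12\log\kappa$. ∎
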